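# Overlapping DNN Partition for Low-latency Training of Networks with Feedback Loops

Claude

*Autonomous unpublished manuscript*

**Abstract**—Deep neural network (DNN) partition lets a weak device train a model together with an edge gateway. When a feedback loop crosses the partition, the two sides must repeatedly wait for each other, so the partition has to balance computation, traffic and the number of communication rounds. We determine exactly how well this balance can be optimized for an arbitrary computation graph. The key is to let the two portions overlap. We give a polynomial-time algorithm whose latency is at most twice the optimum, and we prove that every smaller factor is NP-hard to achieve. For $k$ hosts the threshold is exactly $(3k-2)/2$. The same number is the largest gain that a recurrent network can obtain, on long sequences, by changing its partition between time steps. If overlap is forbidden, no constant factor is achievable unless P = NP, even for two hosts. Constant-factor guarantees also hold against fully pipelined execution and, with a constant-factor relaxation of the budgets, for many devices sharing a gateway's memory and energy.

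## I. Introduction

Industrial devices record long time series, and recurrent neural networks (RNNs) are a natural model for such data. Federated learning (FL) keeps the records on the devices, but the devices are often too weak to train the model alone. DNN partition addresses this by running part of the network at an edge gateway. Deng et al. [1] built an FL framework on this idea. They optimize a partition point in a chain of layers under memory and energy limits, and they leave open how to treat networks with feedback loops.

Feedback changes the problem. A chain that is cut once needs one upload and one download per iteration, so the fixed delay of a message hardly matters. A loop that crosses the cut can need a round trip at every time step. Moving the whole loop to one side may be impossible, since it may contain both operations on private data and layers that are too large for the device.

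Most partition methods select cut layers in a chain [1]–[3]. Recent work schedules many clients on helper nodes [4] or combines the search for cut layers with pipelining [5], and [6] divides an RNN among clients along the time axis. For general graphs, Stone [7] reduced two-processor assignment to a minimum cut, an approach applied to DNN inference in [8]. A cut, however, charges each crossing separately. It cannot express that all values in one message share a single delay.

Scheduling theory does model this delay. Papadimitriou and Yannakakis [9] used recomputation to obtain a 2-approximation on unlimited identical processors, and [10], [11] give polylogarithmic guarantees for a limited number of machines. These models neither charge for traffic volume nor tie data to hosts. The bulk-synchronous model [12] charges for computation, traffic and rounds, and [13] proves hardness results for scheduling in it. To our knowledge, no constant-factor guarantee was known when all three costs and host restrictions are present, even for two hosts.

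We settle this problem in the additive latency model of [1], extended by the two communication costs. Put $\rho=(3k-2)/2$ for $k$ hosts, so that $\rho=2$ for a device and a gateway. We prove the following.

1. A polynomial-time overlapping partition algorithm (OPA) is within a factor $\rho$ of the best schedule on every computation graph. This includes the forward and backward propagation of any RNN (Theorem 1).
2. For every $k\ge2$ and $\varepsilon>0$, achieving the factor $\rho-\varepsilon$ is NP-hard (Theorem 2).
3. For every recurrent network, a partition that is the same at all time steps is asymptotically within a factor $\rho$ of the best time-varying schedule. This factor is also exact (Theorem 3).
4. If each operation must run at exactly one host, the problem has no constant-factor approximation unless P = NP (Theorem 4).
5. The method extends to shared resource budgets and to pipelined execution (Theorem 5).

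Several ingredients come from earlier work. Overlap is used to save messages in sparse matrix computations [14], and repeated dependence graphs go back to [15]. Uniform thresholds with a constant sum were used for covers of partite hypergraphs in [16]. Our hardness proof uses biased long codes, as in [17], and a consistency check among many provers, as in [18]. Theorem 4 is related to the hardness of min-max cuts [19].

Section II gives the preliminaries and Section III the model. Section IV presents OPA, Section V analyzes it, and Section VI works through an example. Section VII concludes. Table I collects the notation.

**Table I. Main notation.**

| Symbol | Meaning |
|---|---|
| $\mathcal G=(\mathcal V,\mathcal E)$ | Computation graph |
| $\mathcal G_T$ | Recurrent network unrolled over $T$ steps |
| $w_{v,i}$ | Time to execute operation $v$ at host $i$ |
| $s_{v,i}$ | Time to deliver the output of $v$ to host $i$ |
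| $c$, $R$ | Overhead per round, number of rounds |
| $S_v$, $r(v,i)$ | Hosts executing $v$, round of each execution |
| $\tau$, $\tau^*$ | Latency, optimal latency |

## II. Preliminaries

### A. Computation Graphs and Feedback Loops

A computation graph is a directed acyclic graph $\mathcal G=(\mathcal V,\mathcal E)$. Its vertices are operations, and an edge $(u,v)$ means that $v$ reads the output of $u$.

A recurrent network is described by a finite directed multigraph, called its *core*. Each edge $e=(u,v)$ of the core has a shift $\delta_e\in\{-1,0,1\}$, and no nonempty closed walk has total shift zero. The unrolled graph $\mathcal G_T$ has vertices $(v,t)$ for $1\le t\le T$. It has an edge from $(u,t)$ to $(v,t+\delta_e)$ whenever both vertices exist.

This description covers training. Forward operations use shifts $0$ and $1$. Backward operations and gradient accumulators are linked by shifts $0$ and $-1$, and they also read saved forward outputs. Stacked and bidirectional networks are covered in the same way.

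### B. Two Known Results

A *Label Cover* instance consists of a biregular bipartite graph with sides $\mathcal A$ and $\mathcal B$, label sets $\Lambda'$ for $\mathcal A$ and $\Lambda$ for $\mathcal B$, and a map $\pi_{ab}:\Lambda\to\Lambda'$ for every edge. A labeling satisfies the edge $ab$ if $\pi_{ab}$ sends the label of $b$ to the label of $a$.

**Fact 1** ([18], [20], [21]). There is a constant $\zeta_0<1$ such that, for every $t\ge1$, a 3-SAT formula of size $n$ can be converted in time $n^{O(t)}$ into a Label Cover instance with the following properties. The label sets depend only on $t$ and have size $2^{O(t)}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $\zeta=\zeta_0^t$ of them.

**Fact 2** (Marton's inequality, [22, Ch. 8]). Let $\mu$ be a product distribution on $\{0,1\}^\Lambda$, and let $\mu(E)>0$. There is a coupling of $X\sim\mu$ and $X'\sim\mu(\cdot\mid E)$ such that
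$$\sum_{\lambda\in\Lambda}\Pr(X_\lambda\ne X'_\lambda)^2\le\frac12\ln\frac1{\mu(E)}.$$

## III. System Model

### A. System Overview

We consider one training iteration on $k\ge2$ hosts. The iteration proceeds in rounds. In each round the hosts execute some operations and then exchange some outputs. These rounds lie within one iteration and are distinct from the aggregation rounds of FL.

### B. Computation Model

Executing $v$ at host $i$ takes time $w_{v,i}\in[0,\infty]$, which is finite for at least one host. An infinite value forbids the execution. For example, private data is an operation without predecessors that only the device can execute.

Each operation $v$ runs on a nonempty set $S_v$ of hosts. The partition *overlaps* if some $S_v$ has several elements. In $\mathcal G_T$ all copies of a core operation have the same costs, and a schedule is *static* if $S_{(v,t)}$ does not depend on $t$.

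### C. Communication Model

Delivering the output of $u$ to host $i$ takes time $s_{u,i}\in[0,\infty)$. A delivered output is available from the next round onward. Each round also has an overhead $c>0$, which accounts for channel access and propagation. Let $\mathcal D$ be the set of delivered pairs $(u,i)$.

### D. Problem Formulation

As in [1], the times spent by the hosts are added. Theorem 5 treats concurrent execution. Let $r(v,i)$ be the round in which host $i\in S_v$ executes $v$. The problem is
$$\textbf{P0}:\quad\min\ \tau=\sum_v\sum_{i\in S_v}w_{v,i}+\sum_{(u,i)\in\mathcal D}s_{u,i}+cR$$
subject to

- **C1:** $S_v\ne\emptyset$ and $r(v,i)\in\{1,\dots,R\}$.
- **C2:** For every edge $(u,v)$ and every $i\in S_v$, either $i\in S_u$ and $r(u,i)\le r(v,i)$, or $(u,i)\in\mathcal D$ and $r(u,j)<r(v,i)$ for some $j\in S_u$.

We write $\tau^*(\mathcal G)$ for the optimum. All finite costs are rational.

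## IV. Overlapping Partition Algorithm

### A. Problem Transformation

The obstacle in P0 is the disjunction in C2. We replace it by linear constraints that record which hosts execute an operation *first*. The variable $p_{v,i}$ indicates that $i$ executes $v$, and $q_{v,i}$ indicates that it does so in the earliest round in which any host does. The variable $f_{u,i}$ indicates a delivery, and $m_v$ counts rounds. For a given $R$, consider the linear program
$$\textbf{P1}(R):\quad\min\ \sum_{v,i}w_{v,i}p_{v,i}+\sum_{u,i}s_{u,i}f_{u,i}+cR$$
subject to

- **C3:** $0\le q_{v,i}\le p_{v,i}\le1$ and $\sum_iq_{v,i}\ge1$, with $p_{v,i}=0$ if $w_{v,i}=\infty$.
- **C4:** $f\ge0$, and $f_{u,i}\ge p_{v,i}-p_{u,i}$ for every edge $(u,v)$ and host $i$.
- **C5:** $m_u-q_{u,i}\le m_v-q_{v,i}$ for every edge $(u,v)$ and host $i$.
- **C6:** $1\le m_v\le R$.

**Lemma 1.** For some integer $R\le|\mathcal V|$, the value of P1$(R)$ is at most $\tau^*(\mathcal G)$.

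*Proof:* Given in Appendix A.

### B. Rounding the Solution of P1

Take positive thresholds $\theta_1,\dots,\theta_k$ with sum less than $1$, and define
$$\gamma=\frac{1-\sum_i\theta_i}{k-1},\qquad S_v=\{i:p_{v,i}>\theta_i\},\qquad\varphi(v,i)=m_v-q_{v,i}+\theta_i.\tag{1}$$

**Lemma 2.** Every feasible point of P1$(R)$ has the following properties.

(a) $\varphi(u,i)\le\varphi(v,i)$ for every edge $(u,v)$ and host $i$.

(b) If $i\notin S_u$, then some $j\in S_u$ has $\varphi(u,j)\le\varphi(u,i)-\gamma$.

(c) Always $\varphi(v,i)\ge\theta_i$, and every $v$ has a host $j\in S_v$ with $\varphi(v,j)\le R-\gamma/2$.

*Proof:* Given in Appendix A.

Property (b) is what overlap provides. Whenever a host lacks a value, another host has computed it with a lead of at least $\gamma$. Cutting the range of $\varphi$ into intervals of length $\gamma$ therefore gives valid rounds.

To choose the thresholds, draw $U$ uniformly from $(0,1)$. Divide the hosts into pairs, with one triple if $k$ is odd. Each pair receives $(U,1-U)/\rho$. The triple receives $(U,U+\frac12,1-2U)/\rho$ if $U<\frac12$, and $(U,U-\frac12,2-2U)/\rho$ otherwise. Then
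$$\theta_i\text{ is uniform on }(0,1/\rho),\qquad\sum_i\theta_i=\frac k{2\rho},\qquad\gamma=\frac1\rho.\tag{2}$$

**Algorithm 1 (OPA).** For every $R\in\{1,\dots,|\mathcal V|\}$ such that P1$(R)$ is feasible:

1. Solve P1$(R)$.
2. Cut $(0,1)$ at $\frac12$ and at every $U$ for which some $\theta_i$ equals some $p_{v,i}$. Carry out steps 3–5 for one $U$ inside each resulting interval.
3. Define $S_v$ by (1), and put $r(v,i)=\lceil\rho\,\varphi(v,i)\rceil$.
4. Discard all executions with $r(v,i)>\rho R$.
5. Deliver $u$ to $i$ whenever $i$ executes a successor of $u$ but does not execute $u$.

Return the schedule with the smallest latency.

### C. Complexity and Applicability Analysis

OPA solves at most $|\mathcal V|$ linear programs of size $O(k(|\mathcal V|+|\mathcal E|))$ and examines $O(k|\mathcal V|)$ schedules for each. It is deterministic and runs in polynomial time. It changes only where and when operations run, so the computed gradient is unchanged.

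For recurrent networks we also use *static OPA*. This variant requires $p_{(v,t),i}$ to be independent of $t$ in P1, and it omits step 4. Its output is a static schedule.

## V. Performance Analysis

### A. Optimality of OPA

**Theorem 1.** For every $k\ge2$ and every computation graph $\mathcal G$, OPA returns a feasible schedule with
$$\tau\le\frac{3k-2}2\,\tau^*(\mathcal G).$$

*Proof:* Given in Appendix A.

**Theorem 2.** For every fixed $k\ge2$ and $\varepsilon>0$, it is NP-hard to approximate $\tau^*$ within the factor $(3k-2)/2-\varepsilon$. This holds even when all permitted executions are free and only operations without predecessors have host restrictions.

*Proof:* Given in Appendix B.

Thus OPA has the best worst-case ratio of any polynomial-time partition method, unless P = NP.

### B. Static and Time-varying Partitions

A general schedule for $\mathcal G_T$ may move layers between hosts at every time step. The next theorem determines how much this can help.

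**Theorem 3.** Let $k\ge2$.

(a) For every core, static OPA achieves $\tau\le\rho\,\tau^*(\mathcal G_T)+O(1)$. The additive term depends on the core and its costs, but not on $T$.

(b) For every $\varepsilon>0$ there is a core such that $\tau^*(\mathcal G_T)$ grows linearly in $T$ and, for all large $T$, every static schedule has $\tau\ge(\rho-\varepsilon)\,\tau^*(\mathcal G_T)$.

*Proof:* Given in Appendix C.

### C. Necessity of Overlap

**Theorem 4.** Let $k=2$, and add to P0 the constraint $|S_v|=1$ for all $v$. The resulting problem has no polynomial-time constant-factor approximation unless P = NP. For every $\varepsilon\in(0,1)$, it has no polynomial-time $2^{(\log|\mathcal V|)^{1-\varepsilon}}$-approximation unless NP has quasi-polynomial-time algorithms.

*Proof:* Given in Appendix D.

### D. Shared Budgets and Pipelining

A *budget* is an upper bound on a nonnegative weighted sum of executions. It may involve the executions of several devices. The memory constraints of [1] are budgets, and so are its energy constraints once frequencies and transmit powers are fixed.

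**Theorem 5.** Let $k=2$.

(a) Suppose that $N$ devices, each with its own instance of P0, share a gateway subject to any list of budgets. If some choice of schedules meets all budgets with maximum latency $\tau_0$, then we can find in polynomial time schedules with maximum latency at most $3\tau_0$ that use at most six times each budget.

(b) Suppose that both hosts and both link directions may work concurrently, each on one item at a time, and that an output arrives $c$ time units after its transmission ends. If $\mathcal G$ can be executed in this way in time $\tau_0$, then OPA achieves $\tau\le10\tau_0+2c$.

*Proof:* Given in Appendix E.

Some excess in (a) is unavoidable unless P = NP, since deciding whether two memory budgets can be met contains the Partition problem.

## VI. Illustrative Example

Consider the forward propagation of a stack of equally wide recurrent layers. At time $t$, layer $l$ reads layer $l-1$ at time $t$, and layers $l$ and $l+1$ at time $t-1$. The first layer must run on the device and the last on the gateway.

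A static partition without overlap separates two adjacent layers $l$ and $l+1$. Every edge of the path $(l,1),(l+1,1),(l,2),\dots$ then changes host. The round overhead is therefore at least $2c$ per time step.

Suppose that the device holds layers $1,\dots,l$, and let the gateway also execute the top $d<l$ of them, at a cost $w$ each. Feedback from layer $l+1$ needs $d+1$ time steps to reach layer $l-d$. Each round trip thus advances the sequence by $d+1$ steps. The traffic is still one vector per step in each direction, and the overhead per step becomes asymptotically
$$dw+\frac{2c}{d+1}.$$
For $c=50w$ and $d=9$, it falls from $100w$ to $19w$. OPA makes this trade-off without requiring any regularity of the graph.

## VII. Conclusion

We have determined the approximability of DNN partition when computation, traffic and rounds are all charged. With overlap the threshold is $2$ for a device and a gateway, and $(3k-2)/2$ for $k$ hosts. The same factor measures the value of time-varying partitions in recurrent networks. Without overlap, no constant factor is achievable unless P = NP.

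Our model treats operations as indivisible and excludes compression and algebraic rewriting. The lower bounds concern worst-case graphs, and we have not measured the gains on deployed networks. Two questions remain open: the exact threshold for pipelined execution, and the threshold when different pairs of hosts have different round overheads.

## Appendix A: Proofs of Lemmas 1 and 2 and Theorem 1

*Proof of Lemma 1.* Take an optimal schedule, and give $p$, $q$ and $f$ their intended values in $\{0,1\}$. Then C3 and C4 hold. Give each edge $(u,v)$ the length
$$\ell(u,v)=\max_i(q_{v,i}-q_{u,i})\in\{0,1\}.\tag{3}$$

By C2, the earliest round of $u$ is at most that of $v$. If the two are equal, a host that executes $v$ in this round cannot have received $u$. It must execute $u$ in the same round, so $\ell(u,v)=0$. Hence every path has length less than the number of rounds of the schedule, and also less than $|\mathcal V|$.

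Let $m_v$ be one plus the largest length of a path ending at $v$, and let $R=\max_vm_v$. Then C5 and C6 hold, and the objective is at most $\tau^*$. ∎

*Proof of Lemma 2.* Part (a) is C5. By C3 and (1), every operation $v$ satisfies
$$\sum_j(q_{v,j}-\theta_j)\ge(k-1)\gamma.\tag{4}$$

If $i\notin S_u$, then $q_{u,i}\le p_{u,i}\le\theta_i$. By (4), some $j\ne i$ has $q_{u,j}-\theta_j\ge\gamma$. This host lies in $S_u$, and
$$\varphi(u,j)\le m_u-\gamma\le\varphi(u,i)-\gamma.$$
This proves (b).

The first claim of (c) follows from $m_v\ge1\ge q_{v,i}$. By (4), some $j$ has $q_{v,j}-\theta_j\ge(k-1)\gamma/k\ge\gamma/2$, which gives the second. ∎

*Proof of Theorem 1.* Take $R$ from Lemma 1. Since $\gamma=1/\rho$, parts (a) and (b) of Lemma 2 show that steps 3 and 5 satisfy C2. Step 4 preserves C2, because no execution depends on a later round.

By part (c), all rounds are positive. Moreover, every operation has an execution in a round at most $\lceil\rho R-\frac12\rceil$. This is at most $\rho R$ because $2\rho R$ is an integer. So C1 holds with at most $\rho R$ rounds.

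For random $U$, (2) and C4 give
$$\Pr(i\in S_v)\le\rho\,p_{v,i},$$
$$\Pr\big((u,i)\in\mathcal D\big)\le\Pr\Big(p_{u,i}\le\theta_i<\max_{(u,v)\in\mathcal E}p_{v,i}\Big)\le\rho f_{u,i}.$$
These bounds hold before discarding, which can only lower the cost. The execution and delivery cost before discarding is constant on each interval of step 2. Some interval therefore gives a latency of at most $\rho$ times the value of P1$(R)$. ∎

## Appendix B: Proof of Theorem 2

In this appendix, constants in $O(\cdot)$ depend only on $k$.

An *input of type $i$ and weight $\omega$* is an operation without predecessors. It is forbidden at host $i$, is free at all other hosts, and has delivery time $\omega$. A schedule *buys* the input if it delivers it to host $i$. An operation that reads the input can run at host $i$ only if the input is bought. All other operations have zero execution and delivery times. The schedules that we construct use their first round to execute the inputs wherever possible and to deliver those that are bought.

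Let $\mathcal T$ be the complete $k$-ary tree of height $H$, with edges directed toward the root. Assign types to its nodes so that the children of each internal node have all $k$ types. A *test* is a sequence of copies of $\mathcal T$, possibly empty, in which each node reads one input of its own type and each root precedes all leaves of the next copy. Its *depth* is $H$ times the number of copies. A concatenation of tests is a test.

We first note that
$$\text{if no input read by a test is bought, then }R\ge\text{its depth}.\tag{5}$$
Indeed, suppose that an internal node is first executed at host $i$. Its child of type $i$ cannot run there, so that child was executed in a strictly earlier round. Descending from the last root gains $H$ rounds in each copy.

For a set $Y$ of nodes of $\mathcal T$, consider the assignments of nodes to hosts in which only nodes of $Y$ may go to the host of their own type. Let $\nu(Y)$ be one plus the minimum, over these assignments, of the largest number of host changes on a leaf-to-root path. If the inputs read by $Y$ are bought, the tree can be run in $\nu(Y)$ rounds. Also, $\nu(Y)\le H+1$, and $\nu$ does not increase when $Y$ grows.

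**Lemma 3.** Let $\theta_1,\dots,\theta_k>0$ have sum less than $1$, let $\gamma$ be as in (1), and let $\eta>0$. For all large $H$ there is a random set $Y$ that contains each node of type $i$ with probability $\theta_i$ and satisfies $\mathbb E\,\nu(Y)\le(1+\eta)\gamma H$.

*Proof.* For small $\epsilon\in(0,\min_i\theta_i)$, put
$$\gamma_0=\gamma+\frac{k\epsilon}{k-1},\qquad\beta=(\gamma_0+\epsilon)e^\epsilon.$$
Since $\gamma<1$, we can fix $\epsilon$ so that $\beta<\min\{1,(1+\eta)\gamma\}$.

Let $\alpha^i$ be the distribution on hosts that has mass $\theta_i-\epsilon$ at $i$ and mass $\theta_j-\epsilon+\gamma_0$ at each $j\ne i$. Any two of these distributions have total variation distance at most $\gamma_0$. Let $Z$ have density $\frac\epsilon2e^{-\epsilon|z|}$, and let $g_h$ be the law of $\lfloor Z+\beta h\rfloor$. We will give each node of height $h$ and type $i$ a random pair (clock, host) with law $g_h\otimes\alpha^i$.

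We claim that the laws of a child at height $h$ and of its parent can be coupled so that either the pairs are equal or the parent's clock is strictly larger. Match the common part of the two laws identically. Let $x(z)$ and $y(z)$ be the remaining masses at clock $z$ for the child and the parent.

The density of $Z$ varies by a factor of at most $e^\epsilon$ on any unit interval. Hence $g_h(z)\ge(1-\epsilon)g_{h+1}(z)$, and the matched mass at $z$ is at least $(1-\epsilon)(1-\gamma_0)g_{h+1}(z)$. It follows that
$$
\begin{aligned}
y(z)&\le(\gamma_0+\epsilon)g_{h+1}(z)=\beta e^{-\epsilon}g_{h+1}(z)\\
&\le\Pr\big(z\le Z+\beta(h+1)<z+\beta\big)\\
&=\sum_{z'<z}\big(g_h(z')-g_{h+1}(z')\big)=\sum_{z'<z}\big(x(z')-y(z')\big).
\end{aligned}
$$
Thus $\sum_{z'\le z}y(z')\le\sum_{z'<z}x(z')$ for every $z$. The remaining masses have equal totals, so matching them by quantiles proves the claim.

Generate the pairs from the root downward using these couplings. Along a leaf-to-root path the clock never decreases, and it increases at every host change.

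Choose an integer $W\ge0$ with $\Pr(Z<-W)\le\epsilon$, and move every node with clock below $-W$ to host $1$. A node of type $i$ is now at host $i$ with probability at most $\theta_i$. The moved nodes form an initial segment of each leaf-to-root path. If $z_0$ is the root's clock, every path therefore has at most $1+\max\{0,z_0+W\}$ host changes. The expectation of this bound is at most $\beta H+W+1+1/\epsilon$.

Let $Y$ consist of the nodes at the host of their own type, enlarged at random so that the inclusion probabilities are exactly $\theta_i$. The lemma follows for large $H$. ∎

The next lemma is the gadget behind both Theorem 2 and Theorem 3(b). Put $A=k/(2k-2)$.

**Lemma 4.** For every integer $B\ge2$ there are integers $M$ and $C$ with the following property. For every finite nonempty set $\Lambda$, there are an integer $n\ge B$, a finite set $\mathcal X$ of inputs with rational weights, and subsets $\mathcal X_\lambda\subseteq\mathcal X$ for $\lambda\in\Lambda$. There are also, for every $\mathcal Y\subseteq\mathcal X$, a test $\Pi(\mathcal Y)$ and a list $L(\mathcal Y)\subseteq\Lambda$ of at most $C$ labels. They satisfy:

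(i) Each $\mathcal X_\lambda$ has weight at most $A+O(1/B)$.

(ii) The test $\Pi(\mathcal Y)$ can always be run in $Mn$ rounds. If $\mathcal X_\lambda$ is bought and $\lambda\notin L(\mathcal Y)$, it can be run in $(1+3/B)n$ rounds.

(iii) The test $\Pi(\mathcal Y)$ reads no input of $\mathcal Y$. Its depth $D(\mathcal Y)$ is at most $Mn$, and
$$\operatorname{weight}(\mathcal Y)+D(\mathcal Y)/n\ge\rho(1+A)-O(1/B).$$

*Proof.* **Inputs.** Put $\kappa=\rho^2/(k-1)$. Call the numbers $j/(B\rho)$, for $1\le j<B$, *levels*. Let $\mu_\theta$ be the product distribution on $\{0,1\}^\Lambda$ whose coordinates have mean $\theta$. For each host $i$ and each $x\in\{0,1\}^\Lambda$, create an input $(i,x)$ of type $i$ and weight
$$4\rho\,\mu_{1/(B\rho)}(x)+\frac\kappa{B\rho}\sum_{\text{levels }\theta}\mu_\theta(x).$$
Let $\mathcal X_\lambda=\{(i,x):x_\lambda=1\}$. Its weight is at most $4k/B+k\kappa/(2\rho^2)=4k/B+A$. This proves (i).

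**The weight of $\mathcal Y$.** Let $E_i=\{x:(i,x)\notin\mathcal Y\}$. Call a level $\theta$ *open* for $i$ if $\mu_\theta(E_i)\ge1/B$. If the lowest level is not open for some $i$, then $\mathcal Y$ has weight at least $2\rho\ge\rho(1+A)$. In that case take the empty test and the empty list.

Otherwise let $\theta_i$ be the highest open level for $i$, and put $\sigma=\sum_i\theta_i$ and $\gamma=(1-\sigma)/(k-1)$. Since $k\le\rho$, we have $\sigma\le1-1/B$ and $1/\gamma\le(k-1)B$. Each of the $B-1-B\rho\theta_i$ levels above $\theta_i$ contributes at least $(1-1/B)\kappa/(B\rho)$ to the weight of $\mathcal Y$. Summing over $i$ gives
$$\operatorname{weight}(\mathcal Y)\ge\kappa(k/\rho-\sigma)-O(1/B).$$
By the inequality of arithmetic and geometric means,
$$
\begin{aligned}
\kappa\Big(\frac k\rho-\sigma\Big)+\frac1\gamma
&=\kappa(1-\sigma)+\frac{k-1}{1-\sigma}-\kappa\Big(1-\frac k\rho\Big)\\
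&\ge2\rho-\frac{\rho(k-2)}{2(k-1)}=\rho(1+A).
\end{aligned}\tag{6}
$$

**One random tree.** There are finitely many vectors of levels. Choose $H$ so that, for each of them, Lemma 3 holds with $\eta=1/B$ and $\gamma H\ge B$. This choice does not depend on $\Lambda$.

Draw independent copies $Y^\lambda$, $\lambda\in\Lambda$, of the set in Lemma 3. For a node $v$ of type $i$, the vector $X_v=(\mathbf 1[v\in Y^\lambda])_\lambda$ has law $\mu_{\theta_i}$. Given $X_v$, draw $X'_v\in E_i$ according to the coupling of Fact 2, and let $v$ read the input $(i,X'_v)$. This input is not in $\mathcal Y$.

Put $\xi=1/(|\mathcal T|(H+1))$. Let $L(\mathcal Y)$ consist of the labels $\lambda$ for which $\Pr(X_{v,\lambda}\ne X'_{v,\lambda})>\xi$ at some node $v$. By Fact 2, this list has at most $C=\lceil|\mathcal T|\ln B/(2\xi^2)\rceil$ elements. The number $C$ does not depend on $\Lambda$.

Let $\lambda\notin L(\mathcal Y)$. The set of nodes whose inputs lie in $\mathcal X_\lambda$ equals $Y^\lambda$, except with probability at most $1/(H+1)$. When $\mathcal X_\lambda$ is bought, the expected number of rounds needed by the tree is therefore at most
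$$(1+1/B)\gamma H+1\le(1+2/B)\gamma H.$$

**The test.** Concatenate $\lceil n/(\gamma H)\rceil$ independent trees of this kind. For large $n$, the law of large numbers gives an outcome that needs at most $(1+3/B)n$ rounds for every $\lambda\notin L(\mathcal Y)$. Fix this outcome as $\Pi(\mathcal Y)$. One value of $n$ serves all of the finitely many sets $\mathcal Y$.

Each tree can always be run in $H+1$ rounds, so $M=2kB$ suffices for large $n$. The depth is at least $n/\gamma$, so (6) gives (iii). ∎

*Proof of Theorem 2.* Fix a large $B$, and take $M$ and $C$ from Lemma 4. Put $Q=MB$. Apply Fact 1 with a constant $\zeta\le1/(BMQ^2C^2)$, and apply Lemma 4 to the resulting label set $\Lambda$.

Create a copy of $\mathcal X$ for each $b\in\mathcal B$, with all weights divided by $|\mathcal B|$. Consider every choice of a vertex $a\in\mathcal A$, neighbors $b_1,\dots,b_Q$ of $a$, and sets $\mathcal Y_1,\dots,\mathcal Y_Q\subseteq\mathcal X$ for which the projected lists $\pi_{ab_j}(L(\mathcal Y_j))$ are pairwise disjoint. For each choice, add a fresh concatenation of the tests $\Pi(\mathcal Y_1),\dots,\Pi(\mathcal Y_Q)$, in which the $j$-th test reads the inputs of $b_j$. Set $c=1/(Qn)$. The gadget and $Q$ are constants, so the construction takes polynomial time.

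*Completeness.* Suppose that a labeling satisfies all edges. At each $b$, buy $\mathcal X_\lambda$ for the label $\lambda$ of $b$. In any concatenation, at most one test has this label on its list. Otherwise two projected lists would contain the label of $a$. All concatenations can run in the same rounds, so (i) and (ii) give
$$\tau^*\le A+O(1/B)+\frac{1+Q(1+3/B)n+Mn}{Qn}=1+A+O(1/B).$$

*Soundness.* Suppose that no labeling satisfies more than a fraction $\zeta$ of the edges. Take any schedule. Let $\mathcal Y_b$ be the set of inputs that it buys at $b$, and put $L_b=L(\mathcal Y_b)$. Choose a uniform $a\in\mathcal A$ and independent uniform neighbors $b_1,\dots,b_Q$ of $a$.

Let $\chi$ be the probability that the projections of $L_{b_1}$ and $L_{b_2}$ intersect. Label each $b$ by a random element of $L_b$. Independently, label each $a$ by projecting a random element of the list of a random neighbor. Use arbitrary labels where a list is empty. This labeling satisfies an expected fraction of at least $\chi/C^2$ of the edges, so $\chi\le C^2\zeta$.

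Consequently, with probability at least $1-Q^2C^2\zeta$, the concatenation of $\Pi(\mathcal Y_{b_1}),\dots,\Pi(\mathcal Y_{b_Q})$ occurs in the graph. It reads no bought input. Each $b_j$ is uniform on $\mathcal B$, so (5) gives
$$cR\ge\mathbb E_b\,D(\mathcal Y_b)/n-MQ^2C^2\zeta.$$
The deliveries cost at least $\mathbb E_b\operatorname{weight}(\mathcal Y_b)$. By (iii), $\tau\ge\rho(1+A)-O(1/B)$.

The ratio of the two bounds tends to $\rho$ as $B\to\infty$. ∎

## Appendix C: Proof of Theorem 3

Write $(e,t)$ for the copy of the core edge $e$ that starts at time $t$.

**Lemma 5.** Let $\ell(e,t)\in[0,1]$ for $1\le t\le T$, and let $\bar\ell(e)$ be the average over $t$. If every path of $\mathcal G_T$ has $\ell$-length at most $R$, then every path has $\bar\ell$-length at most $R+O(1)$. The constant depends only on the core.

*Proof.* Let the core have $n$ vertices. We may assume that $T$ is large. Within a strongly connected component, all cycles have shifts of the same sign. Otherwise, take a closed walk that meets cycles of both signs. Repeating it and inserting turns around these cycles would give a closed walk of shift zero.

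Project a path $P$ of $\mathcal G_T$ to the core. If it meets no component with a cycle, it has fewer than $n$ edges. Otherwise cut it into at most $n$ pieces, so that the cyclic components met by one piece have the same sign and the signs of successive pieces alternate.

Each piece decomposes into a simple path and simple cycles. Its net shift is at most $T$ in absolute value, so its cycles have total absolute shift at most $T+n$. Among the simple cycles in the components met by piece $g$, let $C_g$ maximize $\bar\ell(C)/|\delta(C)|$, where $\delta(C)$ is the total shift. Call the maximum $\lambda_g$. Then
$$\bar\ell(P)\le T\sum_g\lambda_g+O(1).\tag{7}$$

Each $C_{g+1}$ can be reached from $C_g$ in fewer than $n$ edges. Put $b=n!+4n$, and build a path $P'$ as follows. Start on $C_1$ at time $b$ if its shift is positive, and at time $T-b$ otherwise. Make full turns until the other of these two times has been passed. Then move to $C_2$, turn in the opposite direction in the same way, and continue. This path stays within the times $[n!+1,\,T-n!]$.

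All translates of $P'$ by $0,\dots,n!-1$ steps are paths of $\mathcal G_T$. The number $|\delta(C_g)|$ divides $n!$. Hence, for each edge $e$ of $C_g$ and all but $O(1)$ times $t$, a fraction $1/|\delta(C_g)|$ of the translates use $(e,t)$ while turning around $C_g$. The average $\ell$-length of the translates is therefore at least $T\sum_g\lambda_g-O(1)$. This average is at most $R$, and (7) completes the proof. ∎

*Proof of (a).* Take the variables $p,q,f$ of an optimal schedule of $\mathcal G_T$, and let $R$ be its number of rounds. Define $\ell(e,t)$ by (3), reading times modulo $T$ when an edge copy leaves the range. By the proof of Lemma 1, all paths of $\mathcal G_T$ have $\ell$-length less than $R$.

Replace $p$ and $q$ by their time averages $\bar p$ and $\bar q$. Replace $f$ by its time average plus $1/T$. Constraint C3 is preserved. So is C4, because at most one copy of each core edge is absent from $\mathcal G_T$. The objective rises by $O(1)$.

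For every core edge $e=(u,v)$ we have $\bar q_{v,i}-\bar q_{u,i}\le\bar\ell(e)$. Define $m$ at each vertex as one plus the largest $\bar\ell$-length of a path ending there. Then C5 holds. By Lemma 5, C6 holds with an integer $R'\le R+O(1)$ that is also at most the number of vertices.

The static program thus has value at most $\tau^*(\mathcal G_T)+O(1)$. The proof of Theorem 1 applies to it. Omitting step 4 costs at most two further rounds, since $\varphi\le R'+1/\rho$. ∎

*Proof of (b).* Apply Lemma 4 with $|\Lambda|=BMC$, and set $c=1/n$. The core consists of $\mathcal X$ and one copy of every nonempty test $\Pi(\mathcal Y)$, with all shifts zero. Close each test into a loop by adding edges of shift $1$ from its last root to the leaves of its first tree.

A time-varying schedule can cycle through the labels, buying $\mathcal X_\lambda$ for the current label $\lambda$. By (ii), over a full cycle each loop needs on average at most $(1+3/B)n+CMn/|\Lambda|$ rounds per time step. The loops run independently, so
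$$\tau^*(\mathcal G_T)\le T\big(1+A+O(1/B)\big)+O(1).$$

For a static schedule, let $\mathcal Y$ be the set of inputs read by some operation that runs at the host of its own type. These inputs must be bought at every time step. No node of $\Pi(\mathcal Y)$ runs at the host of its own type, so the argument for (5) gives $R\ge TD(\mathcal Y)$. By (iii),
$$\tau\ge T\big(\rho(1+A)-O(1/B)\big).$$
Take $B$ large and then $T$ large. The linear growth of $\tau^*(\mathcal G_T)$ follows from these two bounds and part (a). ∎

## Appendix D: Proof of Theorem 4

Take an instance from Fact 1, with $\Lambda=\{1,\dots,L\}$ and $\Lambda'=\{1,\dots,H\}$. Set $c=1$, and make all permitted executions free.

For each $b\in\mathcal B$, create operations $x_{b,0},\dots,x_{b,L}$ with no predecessors and with delivery time $\lceil H/\zeta\rceil$. Restrict $x_{b,0}$ to the device and $x_{b,L}$ to the gateway. All remaining operations are unrestricted, and those introduced below have delivery time zero.

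A *probe* for $(b,\lambda)$ is a path of $H+1$ operations that read $x_{b,\lambda-1}$ and $x_{b,\lambda}$ alternately. For each $a\in\mathcal A$, create a path $z_{a,0},\dots,z_{a,H}$. For every neighbor $b$ of $a$ and every $\lambda\in\Lambda$, add a fresh probe for $(b,\lambda)$ leading from $z_{a,j-1}$ to $z_{a,j}$, where $j=\pi_{ab}(\lambda)$.

Suppose that a labeling satisfies all edges. Place $x_{b,\lambda}$ on the device exactly when $\lambda$ is smaller than the label of $b$. Place each probe operation with the value that it reads, and place every $z_{a,j}$ on the device. For each $a$, all probes that are split between the hosts lie in the same segment $j$. Every path therefore has at most $H+2H$ host changes, and $\tau\le4H$.

Suppose instead that no labeling satisfies more than a fraction $\zeta$ of the edges. A schedule that delivers some $x_{b,\lambda}$ has $\tau\ge H/\zeta$. In any other schedule without overlap, each probe operation runs at the unique host of the value that it reads.

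Every $b$ has a label $\lambda_b$ such that $x_{b,\lambda_b-1}$ and $x_{b,\lambda_b}$ are at different hosts. Some $a$ must see at least $1/\zeta$ distinct values $\pi_{ab}(\lambda_b)$. Otherwise, giving each $a$ its most frequent value would satisfy more than a fraction $\zeta$ of the edges. A path through the corresponding probes changes host at least $H/\zeta$ times, so again $\tau\ge H/\zeta$.

The gap is $1/(4\zeta)$. A large constant $t$ in Fact 1 gives the first claim. Taking $t$ to be a sufficiently large power of $\log n$ gives the second. ∎

## Appendix E: Proof of Theorem 5

*Proof of (a).* Combine the programs P1 of all devices, treating each $R$ as a real variable. Impose the budgets on the variables $p$, and minimize the largest of the $N$ objectives. This is a linear program. By the proof of Lemma 1, its value is at most $\tau_0$.

Round each device separately, with $\theta_1$ uniform on $(\frac16,\frac12)$ and $\theta_2=\frac23-\theta_1$. Then $\gamma=\frac13$. Put $r(v,i)=\lfloor3\varphi(v,i)+\frac12\rfloor$, and discard the executions after round $3R$. By Lemma 2, all rounds are positive, C2 holds, and each operation keeps an execution.

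Both thresholds have density $3$. As in Appendix A, enumeration finds thresholds for which the latency is at most $3\tau_0$. Every execution has $p_{v,i}>\frac16$, so at most six times each budget is used.

*Proof of (b).* In the concurrent execution, keep the first execution of each operation at each host. If it finishes at time $t$, assign it to round $\lfloor t/c\rfloor+1$. An output received from the other host was computed at least $c$ time units earlier, so C2 holds.

Each host and each link direction is busy for at most $\tau_0$, and $cR\le\tau_0+c$. Thus $\tau^*\le5\tau_0+c$, and Theorem 1 gives the claim. ∎
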